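# THE MEMORY COST OF SEQUENTIAL GOODNESS-OF-FIT TESTING UNDER HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much a sequential test must remember to decide whether a stream is a mixture of $K$ known reference distributions. A departure of kernel distance $\delta$ can be detected from order $\delta^{-2}$ observations for every $K$, and for $K=1$ this takes only $O(\log(1/\delta))$ bits of data-dependent memory. We show that heterogeneity can raise the memory requirement exponentially. Let $M=\min\{K,\delta^{-2}\}$, and take the Gaussian kernel on $\mathbb R^p$, or any bounded kernel with arbitrarily large well-conditioned Gram matrices. For each $\eta\in(0,1)$ and all large $M$, we construct $K$ finitely supported references with the following property. Every level-$\alpha$ test with $M^{1-\eta}$ bits has power at most $\alpha+1/M$ against some alternative at distance at least $\delta$, even after $c_\eta\delta^{-2}\log M$ observations. A Gaussian sketch matches this memory bound up to the factor $M^\eta$ and logarithms. The proof combines a small linear program that recognizes a deeply shared secret with analytic continuation in the signal strength.

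## 1 INTRODUCTION

A monitor for a fleet of devices, or for a population of users, should stay silent when familiar subpopulations change in size. It should also be able to run without keeping its whole history. This paper shows that, in the worst case, these requirements conflict with fast detection.

Anonymous (2026) formalizes the first requirement by taking the null to be all mixtures of $K$ references. Their test, SeqGoF, bets on the residual from projecting the empirical kernel mean onto the null. Against an alternative at kernel distance $\delta$, it stops by time $(16\delta^{-2}+o(1))\log(1/\alpha)$ as $\alpha\downarrow0$. This bound does not involve $K$, so heterogeneity appears to be free. However, SeqGoF keeps every past observation, as well as one running average per reference.

It is natural to try to remove this cost with random features, landmarks or a coreset. For one reference, a constant number of random features suffices. We prove that no comparable saving is available for general mixture nulls. Up to lower-order factors, a test that stops within a constant multiple of $\delta^{-2}$ needs as much memory as it takes to store one number per reference or the entire sample, whichever is smaller. The bound covers all randomized tests, whether or not they bet, and allows unlimited computation.

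**Related work.** Zhou & Liu (2024) give a kernel betting test for a single reference. Aliakbarpour et al. (2019) find the sample complexity of testing mixtures of two known discrete distributions, and Blanchard et al. (2018) study convex nulls in Gaussian noise. These works do not restrict memory. Random features (Rahimi & Recht, 2007) and other approximations can make kernel tests much cheaper; see Choi et al. (2026) for recent two-sample results.

Memory and communication lower bounds are known for detecting a biased coordinate (Shamir, 2014), for sparse means (Braverman et al., 2016) and for uniformity testing (Diakonikolas et al., 2019). A problem with a simple null cannot yield our result, because Theorem 1 solves it in logarithmic memory at the horizon considered here. Dinur (2024) proves time–space bounds for computing a function from randomly sampled coordinates, in terms of its total influence. Our two hypotheses are separated by a constant fraction of the coordinates, so single-coordinate sensitivity is not available.

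The construction borrows several ideas:

- polynomial secret sharing (Shamir, 1979), in its packed (Franklin & Yung, 1992) and code-based (Massey, 1993) forms;
- shrinking layers of threshold gates (Hoory et al., 2006);
- local-consistency linear programs (Feldman et al., 2005).

The closest precedent is Ben-Eliezer et al. (2020), who iterate secret sharing to obtain properties that need many queries but have very short proofs of proximity. We need a convex hull with few vertices, and hardness against memory. The matching of low-order marginals that we use is the bounded indistinguishability of Bogdanov et al. (2016). The complex contraction estimate in Lemma 2 goes back to Weissler (1979), and Eskenazis & Ivanisvili (2020) combine such estimates with complex analysis on the cube. Haramaty et al. (2018) show that bounded independence plus noise fools products of functions on disjoint blocks. In our products, every factor sees all the coordinates.

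**Main contributions.** The main result is the memory lower bound in Theorem 2. Together with a standard sketch (Theorem 1), it gives the exact worst-case memory exponent at the $\delta^{-2}$ horizon whenever $K$ is a power of $1/\delta$ (Corollary 1). The proof has two main ingredients. Lemma 1 builds a mixture null of near-linear size that separates two priors agreeing on marginals of near-linear order. Lemma 2 turns this agreement into a memory bound that persists after the stream contains enough information to decide the problem.

## 2 PROBLEM FORMULATION

Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$ and separable RKHS $\mathcal H$. Write $\mu_P=\mathbb E_P k(Y,\cdot)$. For known references $F_1,\dots,F_K$, set
$$
\mathcal P_0=\operatorname{conv}\{F_1,\dots,F_K\},\qquad 
\mathcal M_0=\operatorname{conv}\{\mu_{F_1},\dots,\mu_{F_K}\},\qquad 
\delta(P)=\operatorname{dist}(\mu_P,\mathcal M_0).
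$$
The observations $Y_1,Y_2,\dots$ are i.i.d. from $P$. A test with rejection time $\tau$ has level $\alpha$ if $\mathbb P_P(\tau<\infty)\le\alpha$ for all $P\in\mathcal P_0$. The test is given a separation $\delta\in(0,1]$ and should reject quickly when $\delta(P)\ge\delta$.

A test **uses $s$ bits up to time $n$** if, for $t\le n$, it has a state
$$
S_t=\phi_t(S_{t-1},Y_t,U)
$$
in a set of at most $2^s$ elements. The initial state is fixed, and one absorbing state means rejection. The seed $U$ is independent of the data. The measurable maps $\phi_t$ are arbitrary and may depend on $k,\delta,\alpha$ and the references. Thus the references, the clock, the seed and the workspace within an update are all free. Only information carried forward about the data is charged.

The lower bound needs a condition on the kernel, since for a kernel of small finite rank one can store the whole empirical embedding.

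**Assumption S.** There are arbitrarily large finite subsets of $\mathcal X$ on which the Gram matrix of $k$ has all eigenvalues at least $1/4$.

This holds for the Gaussian kernel on $\mathbb R^p$, for every dimension and bandwidth: take points far apart. It also holds for the Laplace kernel and for $k(x,y)=\mathbb I(x=y)$ on the integers.

## 3 SEQUENTIAL TESTING WITH BOUNDED MEMORY

### 3.1 A SKETCHED BETTING TEST

We first record what standard sketching achieves. Put
$$
r_0=\min\{K,\delta^{-2}\log(3K)\},\qquad r=\lceil200r_0\rceil,\qquad m=\lceil1200\delta^{-2}\rceil .
$$
A Gaussian sketch $G$ consists of $r$ independent isonormal processes on $\mathcal H$. It respects any given finite linear combination almost surely, and $Gv\sim N(0,\|v\|^2I_r)$.

**Algorithm 1.** Start with $Z=0$. For each successive batch of $m$ observations:

1. Read a fresh sketch $G$ from the seed.
2. For each observation $Y$, clip the coordinates of $Gk(Y,\cdot)$ to $[-\sqrt{12mr},\sqrt{12mr}]$. Round them to the nearest multiples of $\delta/10$ and add them to a running sum.
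3. Flag the batch if its average is farther than $\delta\sqrt r/4$ from $\operatorname{conv}\{G\mu_{F_1},\dots,G\mu_{F_K}\}$.
4. Increase $Z$ by one if the batch is flagged, and decrease it by one otherwise. Reject if the wealth $3^Z$ is at least $1/\alpha$.

### 3.2 THEORETICAL GUARANTEES

**Theorem 1.** *For any references, Algorithm 1 has level $\alpha$. If $\delta(P)\ge\delta$, then*
$$
\mathbb E_P\tau\le2\lceil1200\delta^{-2}\rceil\,\lceil\log_3(1/\alpha)\rceil .
$$
*Up to time $n$ it uses $O\big(r_0\log(2r_0/\delta)+\log n\big)$ bits.*

**Remark 1.** Project the features onto the orthogonal complement of the differences $\mu_{F_j}-\mu_{F_1}$. All mixtures then have the same embedding, so the case $K=1$ applies. Hence alternatives at distance $\delta$ from the *affine* hull of the reference embeddings can be detected in logarithmic memory for every $K$. The cost established next comes from the nonnegativity of the mixing weights.

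**Theorem 2 (Memory lower bound).** *For each $\eta\in(0,1)$ there are constants $c_\eta>0$ and $M_\eta$ with the following property. Suppose that Assumption S holds and that*
$$
M:=\min\{K,\delta^{-2}\}\ge M_\eta .
$$
*Put $n=\lfloor c_\eta\delta^{-2}\log M\rfloor$. There are finitely supported references $F_1,\dots,F_K$ such that, for every $\alpha\in(0,1)$, every level-$\alpha$ test using at most $M^{1-\eta}$ bits up to time $n$ satisfies*
$$
\inf_{P:\,\delta(P)\ge\delta}\mathbb P_P(\tau\le n)\le\alpha+\frac1M .
$$

At fixed $\alpha$, this horizon exceeds the expected stopping time in Theorem 1 by an unbounded factor. The failure is therefore caused by lack of memory.

**Corollary 1.** *Let Assumption S hold. Fix $a>0$, $\alpha\in(0,1/4]$ and any $C$ above a sufficiently large absolute constant. Put $K=\lceil\delta^{-a}\rceil$ and $n=\lceil C\delta^{-2}\log(1/\alpha)\rceil$. Let $s^*(\delta)$ be the least $s$ such that every $K$-reference null has a level-$\alpha$ test that uses $s$ bits up to time $n$ and satisfies $\mathbb P_P(\tau\le n)\ge1/2$ whenever $\delta(P)\ge\delta$. Then*
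$$
s^*(\delta)=\delta^{-\min\{a,2\}+o(1)}\qquad\text{as }\delta\downarrow0 .
$$

For example, with $K=\delta^{-2}$ references, a test that decides from $n\asymp\delta^{-2}$ observations must in the worst case carry $n^{1-o(1)}$ bits. With one reference, $O(\log n)$ bits suffice.

### 3.3 THE INGREDIENTS OF THE LOWER BOUND

A *$\rho$-noisy copy* of $x\in\{\pm1\}^d$ is a vector $y$ of independent signs with $\mathbb Ey_j=\rho x_j$. For $w\in\mathbb C$, define the noise operator by its Fourier–Walsh expansion,
$$
T_wf(x)=\sum_{S\subseteq[d]}w^{|S|}\widehat f(S)\prod_{j\in S}x_j .
$$
For $\rho\in[0,1]$, $T_\rho f(x)$ is the mean of $f$ at a $\rho$-noisy copy of $x$. From now on, $\rho=2^{-21}$.

**Lemma 1 (The hard null).** *Fix $\theta\in(0,1/3)$. There is a constant $C_\theta$ such that the following holds under Assumption S, once $M=\min\{K,\delta^{-2}\}$ is large enough in terms of $\theta$. There are $K$ finitely supported references, parameters*
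$$
d\le M^{1-\theta},\qquad 0<\varepsilon\le M^{-\theta/2},\qquad \varepsilon^2/d\le C_\theta\delta^2,
$$
*distributions $P_x$ for $x\in\{\pm1\}^d$, and priors $\nu_0,\nu_1$ on $x$, with these properties.*

- *(a) An observation from $P_x$ is an index in a finite set $I\supseteq[d]$ together with a sign. The law of the index does not depend on $x$. Each $j\in[d]$ has probability at most $1/d$, and its sign has conditional mean $\varepsilon x_j$. At other indices, the law of the sign does not depend on $x$.*
- *(b) On the support of $\nu_0$ we have $P_x\in\mathcal P_0$. On the support of $\nu_1$ we have $\delta(P_x)\ge\delta$.*
- *(c) The priors have the same marginal on every set of at most $h$ coordinates, for an integer $h\ge M^{1-2\theta}/(\log M)^7$.*
- *(d) Under either prior, a $2\rho$-noisy copy of $x$ has density at most $\exp(4M^{1-3\theta})$ with respect to the uniform distribution.*

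The next lemma shows that such priors give almost the same mean to any product of smoothed functions.

**Lemma 2 (Products of smoothed functions).** *Let $\nu_0,\nu_1$ be distributions on $\{\pm1\}^d$ with equal marginals on every set of at most $h$ coordinates. Suppose that under each of them a $2\rho$-noisy copy has density at most $e^D$ with respect to the uniform distribution. Let $R\ge4$ be a perfect square and let $f_1,\dots,f_R:\{\pm1\}^d\to[0,1]$. Then*
$$
\Big|\mathbb E_{\nu_0}\prod_{i=1}^RT_\rho f_i-\mathbb E_{\nu_1}\prod_{i=1}^RT_\rho f_i\Big|\le2\exp\big(D-16^{-\sqrt R}\,h\big).
$$

Finally, a stretch of the stream can be simulated from a single noisy copy.

**Lemma 3 (Simulation).** *In the setting of Lemma 1, let $M$ be large and let $m$ be an integer with $m\varepsilon^2/d\le\rho^2/(54\log M)$. There is a Markov kernel, not depending on $x$, that maps a $\rho$-noisy copy of $x$ to a sequence whose law is within total variation distance $2d/M^2$ of $P_x^{\otimes m}$.*

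To prove Theorem 2, we cut the stream into $R\asymp\log^2M$ stretches. Up to the error in Lemma 3, the rejection probability of an $s$-bit test is a sum of at most $2^{sR}$ products of smoothed functions. Lemma 2 controls each product. Appendix A contains all the proofs.

## 4 DISCUSSION

The number of references does not appear in the kernel detection time $\delta^{-2}$, but it governs the memory needed to attain that time. For worst-case references, no choice of finite-precision features, landmarks, coreset or betting rule reduces the memory below $\min\{K,\delta^{-2}\}$ by a fixed power while keeping the detection time within a constant factor.

The result has three limitations. It is asymptotic, and the constants in the proof are very large. The references are specially constructed, so structured families may be much cheaper to test. Finally, Theorem 2 stops at a logarithmic slowdown. It does not address the limit $\alpha\downarrow0$ for a fixed problem, and we do not know whether small memory forces a polynomial slowdown.

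## A PROOFS

### A.1 PROOF OF THEOREM 1

Consider one batch, with empirical embedding $\widehat\mu$. Conditioning on the data gives
$$
\mathbb E\|G(\widehat\mu-\mu_P)\|^2=r\,\mathbb E\|\widehat\mu-\mu_P\|^2\le r/m .
$$
By Markov's inequality, this norm exceeds $\delta\sqrt r/10$ with probability at most $1/12$. Each of the $mr$ feature values has second moment at most one, so clipping occurs with probability at most $1/12$. Rounding moves the average by at most $\delta\sqrt r/20$. With probability at least $5/6$, the stored average is therefore within $\delta\sqrt r/5$ of $G\mu_P$. In particular, a null batch is flagged with probability at most $1/4$.

Now let $\delta(P)\ge\delta$. We use the following inequality of Gordon (1988). If $\mathcal T$ is a compact subset of the unit sphere of a finite-dimensional Euclidean space, $g$ is a standard Gaussian vector and $w(\mathcal T)=\mathbb E\max_{v\in\mathcal T}\langle g,v\rangle$, then
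$$
\mathbb P\Big(\min_{v\in\mathcal T}\|Gv\|<\sqrt{r-1}-w(\mathcal T)-u\Big)\le e^{-u^2/2},\qquad u>0 .
$$
Take $\mathcal T=\{v/\|v\|:v\in\mu_P-\mathcal M_0\}$. It spans at most $K$ dimensions, so $w(\mathcal T)\le\sqrt K$. It also lies in the convex hull of $0$ and the $K$ vectors $(\mu_P-\mu_{F_j})/\delta$, each of norm at most $2/\delta$. So $w(\mathcal T)\le2\delta^{-1}\sqrt{2\log(K+1)}$, and altogether $w(\mathcal T)\le3\sqrt{r_0}$.

Take $u=3$. With probability at least $11/12$, the minimum is at least $\sqrt r-7\sqrt{r_0}\ge\sqrt r/2$. On this event $G\mu_P$ is at distance at least $\delta\sqrt r/2$ from the sketched hull. The batch is thus flagged with probability at least $5/6-1/12=3/4$.

The flags are i.i.d. Under the null, the wealth factor has mean at most $\frac14\cdot3+\frac34\cdot\frac13=1$, and Ville's inequality gives level $\alpha$. Under the alternative, $Z$ is a simple random walk with drift at least $1/2$. Its expected time to reach $\lceil\log_3(1/\alpha)\rceil$ is at most twice that number.

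The state consists of $Z$, a rejection bit, and $r$ integers of magnitude at most $m(10\sqrt{12mr}/\delta+1)$. This gives the memory bound. □

### A.2 PROOF OF LEMMA 1

Throughout, $M$ is large in terms of $\theta$. Choose:

- $q$, the largest power of two with $q^{21q}\le M^\theta$;
- $J$, the largest integer with $N:=q^{J+2}\le M^{1-2\theta}$;
- $L$, the largest even integer with $2^L\le M^\theta$.

Put $d=NL$, so that $d\le M^{1-\theta}$. We have $q,J\to\infty$, $q\le\log M$ and $N>M^{1-2\theta}/q$. Maximality of $q$ gives $q^{84q}\ge(2q)^{42q}>M^\theta$, and hence
$$
J+2\le84q/\theta. \tag{1}
$$
Let $\mathbb F$ be the field with $2q^2$ elements.

**Step 1: A layered network.** For $0\le t\le J$, layer $V_t$ has $q^t$ nodes. Each node has $q$ input slots and $q^2$ output slots. For $t<J$, wires join the $q^{t+2}$ output slots of $V_t$ bijectively to the input slots of $V_{t+1}$. The input slots of $V_0$ and the output slots of $V_J$ carry wires with one free end. Let $E_t$ be the set of input wires of $V_t$, and let $E_{J+1}$ be the set of output wires of $V_J$. Then $|E_t|=q^{t+1}$ for $0\le t\le J+1$.

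Call $B\subseteq V_t$ *small* if $|B|\le q^{t-4}$. We choose the wiring so that the following holds.

> (W) If $B\subseteq V_{t+1}$ is small, then the set of nodes in $V_t$ that send more than $6q$ wires into $B$ is small.

For $t\le3$, a small $B\subseteq V_{t+1}$ has at most one node and receives at most $q$ wires, so (W) is automatic.

For $t\ge4$, take a uniformly random bijection and put $\ell=q^{t-4}$. If (W) fails, there are $q\ell$ nodes in $V_{t+1}$ and $\ell$ nodes in $V_t$ such that each of the latter sends $6q$ wires into the former. The two node sets can be chosen in at most $(eq^4)^{(q+1)\ell}\le q^{10q\ell}$ ways. The output slots can be chosen in at most $q^{12q\ell}$ ways. The chosen nodes of $V_{t+1}$ hold a fraction $q^{-4}$ of its input slots, so all the chosen wires land there with probability at most $q^{-24q\ell}$. The failure probability is at most $q^{-2q\ell}<1$, and a suitable wiring exists.

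**Step 2: A short binary code.** There is an $\mathbb F_2$-linear map $\mathsf C:\mathbb F\times\mathbb F_2^{L/2}\to\mathbb F_2^L$ with two properties:

- (C1) Every nonzero input has an image of Hamming weight greater than $L/10$.
- (C2) Every nonzero vector orthogonal to all of $\mathsf C(0,\cdot)$ has weight greater than $L/10$.

Indeed, at most $2^{0.47L}$ vectors have weight at most $L/10$. A uniformly random linear map therefore violates (C1) with probability at most $2q^2\,2^{-0.03L}$, and (C2) with probability at most $2^{-0.03L}$. Both bounds tend to zero. Write $c(\sigma,\omega)\in\{\pm1\}^L$ for the sign vector of $\mathsf C(\sigma,\omega)$.

**Step 3: The priors.** At each node, assign distinct points of $\mathbb F$ to its $q+q^2$ slots. For a polynomial $f$ at that node, write $f[e]$ for its value at the slot of wire $e$.

To sample from $\nu_b$, where $b\in\{0,1\}$, proceed as follows.

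1. Give every wire $e\in E_0$ the value $\sigma_e=b$.
2. Go through the layers in order. Each node $v$ independently draws a uniform polynomial $f_v$ of degree less than $7q$, subject to $f_v[e]=\sigma_e$ on its input wires. It sets $\sigma_e=f_v[e]$ on its output wires.
3. For each $e\in E_{J+1}$, draw an independent uniform $\omega_e$ and put $x_e=c(\sigma_e,\omega_e)$.

The vector $x\in\{\pm1\}^d$ is the concatenation of the $N$ blocks $x_e$.

We use two facts about polynomials. By interpolation, any set of at most $6q$ outputs of a node are independent and uniform, whatever its $q$ inputs are. Also, two distinct polynomials of degree less than $7q$ disagree on at least a fraction $1-7/q$ of the output slots.

**Step 4: Proof of (c).** Let $h=q^{J-4}=N/q^6\ge M^{1-2\theta}/(\log M)^7$. Fix at most $h$ coordinates of $x$. Their blocks leave a small set $B_J\subseteq V_J$. Working backwards, let $B_t$ consist of the nodes of $V_t$ that send more than $6q$ wires into $B_{t+1}$. By (W), every $B_t$ is small. In particular, $B_0$ is empty.

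Let $Z_t$ be the list of values on the input wires of $B_t$, and condition on all the values on $E_t$. The nodes of $V_t$ contribute independently to $Z_{t+1}$. For a node in $B_t$, the law of its contribution is determined by $Z_t$. Any other node contributes at most $6q$ values, which are independent and uniform.

The conditional law of $Z_{t+1}$ is therefore a function of $Z_t$ alone, and this function is the same for both values of $b$. Since $Z_0$ is empty, induction shows that the law of $Z_J$ does not depend on $b$. The chosen coordinates are generated from $Z_J$ and fresh randomness, which proves (c).

**Step 5: Proof of (d).** Given the wire values, the blocks of $x$ are independent, and each is uniform on a coset of the image of $\mathsf C(0,\cdot)$. The Fourier coefficients of its density are $\pm1$ on the orthogonal complement of that image, and zero elsewhere. By (C2), a $2\rho$-noisy copy of one block has density at most
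$$
1+2^L(2\rho)^{L/10}=1+2^{-L}.
$$
Multiplying over the blocks and averaging over the wire values gives the bound $\exp(N2^{-L})\le\exp(4M^{1-3\theta})$.

**Step 6: A cone that separates the priors.** Let $I$ consist of $[d]$ and all pairs $(e,\sigma)$, where $e$ is a wire and $\sigma\in\mathbb F$. There are at most $4q^2N$ such pairs. We regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^I$. For $e\in E_t$, let $u_{e,\sigma}$ be $q^{-t}$ times the unit vector at $(e,\sigma)$.

Define two families of *generators*. For each node $v$ and each polynomial $f$ of degree less than $7q$, put
$$
A_{v,f}=\sum_{e\text{ output of }v}u_{e,f[e]}-\sum_{e\text{ input of }v}u_{e,f[e]} .
$$
For each $e\in E_{J+1}$ and each $(\sigma,\omega)$, put
$$
A_{e,\sigma,\omega}=\frac1d\,\big[c(\sigma,\omega)\text{ placed in block }e\big]-u_{e,\sigma}.
$$
Each family has at most $NM^\theta$ members, because there are at most $N$ nodes, $(2q^2)^{7q}\le q^{21q}\le M^\theta$, and $2q^22^{L/2}\le M^\theta$. Set
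$$
a(x)=\frac xd-\sum_{e\in E_0}u_{e,0}.
$$

Suppose that $x$ is produced in Step 3 with $b=0$. Let $\mathcal S$ be the collection of generators $A_{v,f_v}$ and $A_{e,\sigma_e,\omega_e}$ used in that run. Their wire terms cancel except on $E_0$, so
$$
a(x)=\sum_{A\in\mathcal S}A,\qquad 
\sum_{A\in\mathcal S}|A_i|\le
\begin{cases}1/d,& i\in[d],\\ 2q^{-t},& i=(e,\sigma),\ e\in E_t.\end{cases} \tag{2}
$$

Now suppose that $x$ is produced with $b=1$, with polynomials $f_v$ and wire values $\sigma_e$. Put $\kappa_t=\frac15(1-7/q)^{J+1-t}$. By (1) and the bound $1-7/q\ge e^{-14/q}$,
$$
\kappa_0\ge\kappa:=\tfrac15e^{-1176/\theta}.
$$
Define $z\in\mathbb R^I$ by
$$
z_j=x_j\quad(j\in[d]),\qquad z_{(e,\sigma)}=\frac{1-\kappa_t\,\mathbb I(\sigma\ne\sigma_e)}{q}\quad(e\in E_t).
$$
Then $\langle z,u_{e,\sigma}\rangle=\{1-\kappa_t\mathbb I(\sigma\ne\sigma_e)\}/|E_t|$. We claim that
$$
\langle z,A\rangle\le0\ \text{ for every generator }A,\qquad \langle z,a(x)\rangle\ge\kappa,\qquad \|z\|_2^2\le2d. \tag{3}
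$$

For $v\in V_t$, let $\beta_{\rm in}$ and $\beta_{\rm out}$ be the fractions of its input and output wires on which $f[e]\ne\sigma_e$. Then
$$
\langle z,A_{v,f}\rangle=q^{-t}(\kappa_t\beta_{\rm in}-\kappa_{t+1}\beta_{\rm out}).
$$
If $f=f_v$, both fractions vanish. Otherwise $\kappa_{t+1}\beta_{\rm out}\ge\kappa_{t+1}(1-7/q)=\kappa_t$. In both cases the inner product is nonpositive.

For the second family, (C1) gives
$$
\langle z,A_{e,\sigma,\omega}\rangle=\frac1N\Big\{\frac{\langle x_e,c(\sigma,\omega)\rangle}{L}-1+\frac15\mathbb I(\sigma\ne\sigma_e)\Big\}\le0 .
$$
Every wire in $E_0$ has value $1\ne0$, so $\langle z,a(x)\rangle=1-(1-\kappa_0)\ge\kappa$. Finally, $\|z\|_2^2\le d+4N\le2d$. This proves (3).

**Step 7: The references, and proof of (a) and (b).** By Assumption S, we may identify $I\times\{\pm1\}$ with a subset of $\mathcal X$ whose Gram matrix has all eigenvalues at least $1/4$. For distributions on this set,
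$$
\|\mu_P-\mu_Q\|_{\mathcal H}\ge\tfrac12\|P-Q\|_2. \tag{4}
$$

We use two kinds of references. For each generator $A$, take
$$
F_A(i,\pm1)=\frac{|A_i|\pm A_i}{2\|A\|_1}.
$$
For each $i\in I$, take the uniform distribution $U_i$ on $\{(i,1),(i,-1)\}$. There are at most $3NM^\theta\le3M^{1-\theta}\le K$ references. Repeat one of them to obtain exactly $K$.

Put $\gamma=4\delta\sqrt d/\kappa$. Since $\delta\le M^{-1/2}$, we have $\gamma\le4M^{-\theta}\sqrt L/\kappa$. Give each index $(e,\sigma)$ with $e\in E_t$ the probability $p_{(e,\sigma)}=2\gamma q^{-t}$. These probabilities sum to $4\gamma q^3(J+2)\le1/2$. Spread the remaining mass $\bar p\in[1/2,1]$ evenly over $[d]$, and define
$$
P_x(i,\pm1)=\tfrac12\{p_i\pm\gamma a_i(x)\}.
$$
This is a probability distribution for every $x$, and it satisfies (a) with $\varepsilon=\gamma/\bar p$. Moreover, $\varepsilon\le2\gamma\le M^{-\theta/2}$ and $\varepsilon^2/d\le64\delta^2/\kappa^2$. We take $C_\theta=64/\kappa^2$.

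If $x$ is in the support of $\nu_0$, then (2) gives
$$
P_x=\sum_{A\in\mathcal S}\gamma\|A\|_1F_A+\sum_{i\in I}\Big(p_i-\gamma\sum_{A\in\mathcal S}|A_i|\Big)U_i,
$$
with nonnegative coefficients. They sum to one because both sides have the same total mass. Hence $P_x\in\mathcal P_0$.

If $x$ is in the support of $\nu_1$, put $\zeta(i,\pm1)=\pm z_i$. By (3), $\zeta$ has nonpositive mean under every reference, has mean at least $\gamma\kappa$ under $P_x$, and satisfies $\|\zeta\|_2\le2\sqrt d$. Cauchy–Schwarz and (4) give $\delta(P_x)\ge\gamma\kappa/(4\sqrt d)=\delta$. □

### A.3 PROOF OF LEMMA 2

All norms are taken under the uniform distribution, and functions may be complex valued.

**Step 1: A complex region of contraction.** Let $\Omega$ be the convex hull of the point $1$ and the disc $\{|w|\le R^{-1/2}\}$. We show that
$$
\|T_wf\|_R\le\|f\|_R\qquad(w\in\Omega). \tag{5}
$$
Bonami's inequality (1970) states that $\|T_uf\|_R\le\|f\|_2$ for $0\le u\le(R-1)^{-1/2}$. It extends to complex $f$ because $|T_uf|\le T_u|f|$. For $w=ue^{i\varphi}$ in the disc, Parseval's identity then gives
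$$
\|T_wf\|_R\le\|T_{e^{i\varphi}}f\|_2=\|f\|_2\le\|f\|_R .
$$
The case $w=1$ is trivial. In dimension one, $T_w$ is affine in $w$, so the triangle inequality gives (5) on all of $\Omega$. In dimension $d$, apply this one-dimensional contraction to each coordinate in turn, holding the others fixed.

**Step 2: A bounded polynomial with a zero of high order.** Define
$$
\Phi(w)=\frac{1}{2e^D}\Big(\mathbb E_{\nu_0}\prod_{i=1}^RT_{2\rho w}f_i-\mathbb E_{\nu_1}\prod_{i=1}^RT_{2\rho w}f_i\Big).
$$
In the product, the coefficient of $w^j$ is a polynomial in $x$ of degree at most $j$. The marginals agree up to order $h$, so $\Phi$ has a zero of order at least $h$ at the origin.

For $w\in\Omega$ and $b\in\{0,1\}$, Jensen's inequality, the density bound and (5) give
$$
\mathbb E_{\nu_b}|T_{2\rho}T_wf_i|^R\le\mathbb E_{\nu_b}T_{2\rho}\big(|T_wf_i|^R\big)\le e^D\|T_wf_i\|_R^R\le e^D .
$$
By Hölder's inequality, the mean of each product has modulus at most $e^D$. Hence $|\Phi|\le1$ on $\Omega$.

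**Step 3: Propagating smallness.** Put $a=1/(8\sqrt R)$, and let $B(u,t)$ be the closed disc with center $u$ and radius $t$. For $u\in[0,1/2]$,
$$
B(u,4a)\subseteq u+(1-u)B(0,R^{-1/2})\subseteq\Omega .
$$
Schwarz's lemma on $B(0,4a)$ gives $|\Phi|\le4^{-h}\le e^{-h}$ on $B(0,a)$.

Suppose that $|\Phi|\le e^{-\lambda}$ on $B(u,a)$ for some $u\in[0,1/2]$. Hadamard's three-circles theorem, with radii $a,2a,4a$, gives $|\Phi|\le e^{-\lambda/2}$ on $B(u,2a)$. This disc contains $B(u+a,a)$. After $4\sqrt R$ such steps the center is $1/2$, and so
$$
|\Phi(1/2)|\le\exp\big(-2^{-4\sqrt R}\,h\big).
$$
This is the claimed inequality. □

### A.4 PROOF OF LEMMA 3

The simulator first draws the $m$ indices, and the signs at indices outside $[d]$. By Lemma 1(a), this requires no knowledge of $x$. Condition on these draws.

Fix $j\in[d]$. Let $W_\pm$ be the law of the string of signs attached to $j$ when $x_j=\pm1$, and let $\overline W=(W_++W_-)/2$. Let $\Lambda_j$ be $\operatorname{artanh}(\varepsilon)$ times the sum of that string. Then $W_+/W_-=e^{2\Lambda_j}$, so $W_\pm=(1\pm\tanh\Lambda_j)\overline W$.

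Given the noisy bit $y_j$, draw the string, independently over $j$, from
$$
\big\{1+\rho^{-1}y_j\tanh(\Lambda_j)\,\mathbb I(|\Lambda_j|\le\rho)\big\}\,\overline W .
$$
This measure is nonnegative. It has mass one, because reversing all the signs preserves $\overline W$ and negates $\Lambda_j$. Since $\mathbb Ey_j=\rho x_j$, averaging over $y_j$ gives a law that coincides with $W_{x_j}$ on $\{|\Lambda_j|\le\rho\}$. Summing over $j$ and averaging over the indices, the total variation error is at most
$$
\sum_{j=1}^dP_x^{\otimes m}(|\Lambda_j|>\rho).
$$

Under $P_x^{\otimes m}$, the variable $\Lambda_j$ is a sum of $m$ i.i.d. terms $X$ with
$$
|X|\le2\varepsilon,\qquad |\mathbb EX|\le2\varepsilon^2/d,\qquad \mathbb EX^2\le4\varepsilon^2/d .
$$
Take $t=3\rho^{-1}\log M$. For large $M$ we have $t\ge1$ and $2t\varepsilon\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\mathbb Ee^{\pm t\Lambda_j}\le\exp(6t^2m\varepsilon^2/d)\le M .
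$$
Markov's inequality gives $P_x^{\otimes m}(|\Lambda_j|>\rho)\le2Me^{-t\rho}=2M^{-2}$. □

### A.5 PROOF OF THEOREM 2

Apply Lemma 1 with $\theta=\eta/3$, and set
$$
R=\Big\lfloor\frac\theta8\log_2M\Big\rfloor^2,\qquad 
m=\Big\lfloor\frac{\rho^2}{54\,C_\theta\,\delta^2\log M}\Big\rfloor .
$$
Then $16^{\sqrt R}\le M^{\theta/2}$, and $m$ satisfies the hypothesis of Lemma 3. Since $\delta^{-2}\ge M$, the arguments of both floors tend to infinity. Hence $Rm\ge c_\eta\delta^{-2}\log M\ge n$ for some $c_\eta>0$ and all large $M$.

Consider a level-$\alpha$ test that uses $s\le M^{1-3\theta}$ bits up to time $n$. Freeze its state after time $n$ and run it for $Rm$ steps. Replace each of the $R$ consecutive stretches of length $m$ by the simulation in Lemma 3, using independent noisy copies of $x$ and independent simulator randomness. For every $x$, this changes the rejection probability by at most
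$$
2Rd/M^2\le2RM^{-1-\theta}.
$$

Fix the seed $U$. For states $v,v'$, let $f_{i,v,v'}(y)\in[0,1]$ be the probability that stretch $i$, simulated from $y$, takes the test from $v$ to $v'$. Let $v_0$ be the initial state and $v_R$ the rejecting state. Given $x$, the simulated test rejects with probability
$$
\sum_{v_1,\dots,v_{R-1}}\ \prod_{i=1}^RT_\rho f_{i,v_{i-1},v_i}(x).
$$
There are at most $2^{sR}$ terms. By Lemma 2 and parts (c) and (d) of Lemma 1, the means of this expression under $\nu_0$ and $\nu_1$ differ by at most
$$
2\exp\Big\{(R+4)M^{1-3\theta}-\frac{M^{1-5\theta/2}}{(\log M)^7}\Big\}\le\frac1{2M}
$$
for large $M$. The bound is uniform in $U$, so it also holds after averaging over the seed.

By Lemma 1(b), the true rejection probability is at most $\alpha$ on the support of $\nu_0$. Therefore
$$
\mathbb E_{x\sim\nu_1}\mathbb P_{P_x}(\tau\le n)\le\alpha+4RM^{-1-\theta}+\frac1{2M}\le\alpha+\frac1M .
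$$
Some $x$ in the support of $\nu_1$ has rejection probability at most this average, and $\delta(P_x)\ge\delta$ for that $x$. □

### A.6 PROOF OF COROLLARY 1

For $C$ large enough, Theorem 1 and Markov's inequality give power at least $1/2$ by time $n$. The memory used is $\delta^{-\min\{a,2\}}$ times a power of $\log(1/\delta)$.

Conversely, fix $\eta\in(0,1)$ and freeze a candidate test after time $n$. As $\delta\downarrow0$ we have $M\to\infty$, so eventually $n\le\lfloor c_\eta\delta^{-2}\log M\rfloor$ and $\alpha+1/M<1/2$. Theorem 2 then gives $s^*(\delta)>M^{1-\eta}$. Since $M\asymp\delta^{-\min\{a,2\}}$ and $\eta$ is arbitrary, the result follows. □
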